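# PageGrad: Low-Dimensional Gradient Statistics That Compete with Every Subspace Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers keep second-moment statistics in a low-dimensional subspace. They must decide when to move this subspace and what to retain when it moves. We show that these decisions can be made online almost as well as with full knowledge of the future. On every sequence of gradients with $n$ rows, our optimizer PageGrad stores $O(r\log n)$ directions and has regret within a constant factor of the regret bound of the best *time-varying* sequence of rank-$r$-plus-scalar preconditioners. The competitor may also reallocate its rank among layers at every step. A second version uses projection-aware transport and gives the same guarantee, up to logarithmic factors, when many blocks keep separate statistics in one shared subspace. As a consequence, the price of a moving gradient subspace is governed by its quadratic variation rather than its path length. We also prove that this requires more rank than the gradients have, and that isotropic optimizers with monotone preconditioners lose a polynomial factor.

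## 1 Introduction

Adaptive optimizers pay for their speed with memory. GaLore (Zhao et al., 2024) and LDAdam (Robert et al., 2025) reduce this cost by storing gradient statistics only in an $r$-dimensional subspace that changes during training. Such a method must choose when to refresh the subspace, how to carry statistics to the new one, how quickly to forget, and how much rank to give each layer.

Existing theory says little about these choices. LDAdam converges with a moving subspace, but its bound is a factor $d/r$ worse than the uncompressed one in dimension $d$, so it shows no benefit from the stored statistics. Sketching methods do show a benefit (Feinberg et al., 2023), provided that a *single* subspace is good for the whole run. This leaves open the case that motivates subspace adaptation: can an optimizer obtain the benefit of the best *moving* low-dimensional statistics?

**Contributions.** We answer this question by treating the optimizer state as a cache. Its pages are directions, loading a page means raising the preconditioner along it, and a miss is a gradient handled by a scalar step size. The resulting cost equals the worst-case regret of a preconditioner schedule up to constants (Proposition 1).

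Our main results show that PageGrad competes with every schedule, including those chosen in hindsight. When each block has its own subspace, it loses a constant factor in regret and a factor $O(\log n)$ in rank (Theorem 1). When blocks share a subspace, both losses are polylogarithmic in the horizon (Theorem 2). Neither result assumes anything about the gradients, and there is no decay rate or refresh period to tune.

We then apply these results to subspaces that diffuse. There, following the current subspace costs $T^{3/4}$, while PageGrad has regret $O(\sqrt T\log T)$. No schedule of constant rank can match this, even for rank-one gradients (Theorem 3). Finally, the monotone preconditioners used in standard convergence proofs can be worse by a factor of order $\sqrt{n/k}$ at rank $k$ (Theorem 4).

## 2 Related work

**Adaptive Preconditioning.** Competing with the best fixed preconditioner goes back to Duchi et al. (2011) and McMahan & Streeter (2010). On the spectral ball of radius $D$, one-sided Shampoo has regret $O(D\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2})$ with an $n\times n$ state (Xie et al., 2025; An et al., 2025). Jiang et al. (2026) obtain this bound by smoothing the nuclear norm with an augmented matrix. Our potential uses the same matrix function, applied to the statistics of the algorithm and of a competitor.

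**Sketched Second Moments.** Frequent Directions (Ghashami et al., 2016) underlies several low-memory methods (H. Luo et al., 2016; Feinberg et al., 2023; Yang et al., 2026). The closest is Sketchy (Feinberg et al., 2023). It uses a monotone low-rank-plus-scalar preconditioner, and its regret depends on the spectral tail of $\sum_tG_tG_t^\top$. Agarwal et al. (2019) keep a window of recent gradients, and Zmushko et al. (2025) take stateless steps outside the subspace. Thomas (2026) and X. Luo et al. (2026) study the instability and drift of gradient subspaces in language-model training.

**Online Paging.** Comparing an online cache with a smaller clairvoyant one is due to Sleator & Tarjan (1985). Our first compression rule is a matrix version of the Landlord algorithm (Young, 2002). It differs from Frequent Directions in shrinking the preconditioner rather than its square. Our second rule uses the binary-counter schedule of Bentley & Saxe (1980).

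**LDAdam Comparison.** We take from Robert et al. (2025) the idea of sharing a subspace among separately adapted columns, and of re-expressing the statistics whenever it changes. We transport full covariances instead of diagonals. Lemma 1(d) then justifies the idea: transport never increases our potential against a competitor whose subspace is retained. Gradient components outside the subspace are applied immediately, so there is no error buffer. Our theorems concern this new algorithm and not LDAdam itself.

## 3 The PageGrad Algorithm

### 3.1 The Cost of Moving a Subspace

**Preconditioned Descent.** The parameter consists of $p$ blocks of shapes $n\times m_j$, such as layers or groups of columns. Set $d_j=\min(n,m_j)$. The domain $\mathcal X$ requires each block to have operator norm at most $D$. In round $t$ the optimizer plays $X_t$ and receives a gradient $G_t$, which may depend on the past in any way. Its regret is

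$$\mathrm{Reg}_T=\max_{X^*\in\mathcal X}\sum_{t=1}^T\langle G_t,X_t-X^*\rangle .$$

For symmetric $E$, write $\|Y\|_E^2=\operatorname{tr}(Y^\top EY)$ and let $E_+$ be the positive part of $E$. The nuclear norm is $\|\cdot\|_*$, summed over blocks when applied to a whole gradient. Starting from $X_1=0$, preconditioned descent sets

$$X_{t+1,j}=\arg\min_{\|X\|_{\rm op}\le D}\ \langle G_{t,j},X\rangle+\frac1{2\eta}\|X-X_{t,j}\|^2_{H_{t,j}} .\tag{1}$$

**Subspace Schedules.** A *schedule* is a sequence of preconditioners $\Gamma_{t,j}=\mu_jI+K_{t,j}$, with $\mu_j>0$, $K_{t,j}\succeq0$ and $K_{0,j}=0$. Its cost is

$$\mathrm{Cost}(\Gamma)=\sum_{j=1}^p\Big[d_j\mu_j+\sum_{t=1}^T\operatorname{tr}(K_{t,j}-K_{t-1,j})_++\sum_{t=1}^T\|G_{t,j}\|^2_{\Gamma_{t,j}^{-1}}\Big].\tag{2}$$

We call the three parts the scalar, movement and service costs. We consider two memory constraints, each imposed in every round.

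- $\mathrm{OPT}_r^{\rm priv}$ is the infimum of (2) subject to $\sum_j\operatorname{rank}K_{t,j}\le r$.
- $\mathrm{OPT}_r^{\rm sh}$ is the infimum of (2) subject to $\operatorname{rank}\sum_jK_{t,j}\le r$.

The second constraint is weaker, since every block may use all of a common subspace with its own basis and second moments. For $p=1$ the two agree, and we write $\mathrm{OPT}_r$.

**The Cost Is the Worst-Case Regret.** An *$\varepsilon$-refinement* replaces round $t$ by finitely many rounds with gradients $G'$ satisfying $\sum G'_jG_j'^\top\preceq G_{t,j}G_{t,j}^\top+\varepsilon I$ in every block. The schedule uses $\Gamma_t$ in all of them. Let $\mathcal R(\Gamma)$ be the limit, as $\varepsilon\downarrow0$, of the supremum of the regret of (1), with $\eta=D$, over these refinements. This is the regret that $\Gamma$ can guarantee given the second moments of each round.

**Proposition 1.** *If $\operatorname{rank}K_{t,j}\le d_j$ for all $t,j$, then $\frac D4\mathrm{Cost}(\Gamma)\le\mathcal R(\Gamma)\le2D\,\mathrm{Cost}(\Gamma)$.*

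### 3.2 The PageGrad Update Rule

Each block stores a scalar $\lambda$ and a low-rank second moment $S\succeq0$. We omit the block index when an operation concerns a single block.

> **Algorithm 1: PageGrad.** Initialize $\lambda_0=0$ and $S_0=0$ in every block. For $t=1,2,\dots$:
>
> 1. *Accumulation.* $\tilde S_t=S_{t-1}+G_tG_t^\top$.
> 2. *Charge.* $a_t=\operatorname{tr}(\lambda_{t-1}^2I+\tilde S_t)^{1/2}-\operatorname{tr}(\lambda_{t-1}^2I+S_{t-1})^{1/2}$.
> 3. *Scalar update.* $\lambda_t=\lambda_{t-1}+a_t/d$.
> 4. *Model update.* Apply (1) with $H_t=(\lambda_t^2I+\tilde S_t)^{1/2}$. A block with $G_t=0$ does not move.
> 5. *Compression.* Set $M_t=H_t-\lambda_tI$, and obtain $S_t$ from Rule A or Rule B.

### 3.3 Two Rules for Subspace Adaptation

**Rule A: Private Subspaces of Total Rank $k$.** Let $\delta_t$ be the $(k+1)$-th largest eigenvalue among those of all the $M_{t,j}$, or zero if there is none. Lower every eigenvalue of every $M_{t,j}$ by $\delta_t$, stopping at zero:

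$$S_t=\big(\lambda_tI+(M_t-\delta_tI)_+\big)^2-\lambda_t^2I .$$

At most $k$ directions survive in total.

**Rule B: A Shared Subspace with Increment $q$.** Let $t^-$ be $t$ with its lowest nonzero binary digit set to zero, and let $P_0=0$. Compress $\sum_jM_{t,j}$ to the orthogonal complement of the range of $P_{t^-}$. Take its $q$ leading eigenvectors, or the whole complement if its dimension is smaller. Add their orthogonal projector to $P_{t^-}$ to obtain $P_t$. Then transport the statistics:

$$S_{t,j}=P_t\tilde S_{t,j}P_t .$$

The basis has one group of at most $q$ columns for each nonzero binary digit of $t$. It thus uses all dyadic refresh periods at once.

## 4 Regret Guarantees for PageGrad

Throughout, $\gamma=1+\frac1\pi\ln(1+n)$ and $\ell=\lfloor\log_2T\rfloor+1$. All proofs are in Appendix A.

**Competing with Every Schedule.** We begin with private subspaces.

**Theorem 1 (Private subspaces).** *Run PageGrad with Rule A, $k\ge2\gamma r$ and $\eta=2D$. For every $T$ and every gradient sequence,*

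$$\mathrm{Reg}_T\le20D\cdot\mathrm{OPT}_r^{\rm priv}.$$

**Discussion.** The rank overhead is small: $k=8r$ suffices for $n\le12{,}000$. The theorem also applies to refinements, so the worst-case regret of PageGrad is at most $80\,\mathcal R(\Gamma)$ for every schedule of total rank $r$ covered by Proposition 1.

For one block, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $(\sum_tG_tG_t^\top)^{1/2}$. Taking $K_t$ to be the top-$r$ part of this matrix gives

$$\mathrm{OPT}_r\le2\sum_{i\le r}\sigma_i+2\Big(d\sum_{i>r}\sigma_i^2\Big)^{1/2}.$$

Constant schedules therefore already interpolate between tuned gradient descent at $r=0$ and one-sided Shampoo at $r=n$. Theorems 3 and 4 show that moving schedules can be polynomially better than constant ones of the same rank.

**Theorem 2 (Shared subspace).** *Run PageGrad with Rule B, $q=100\ell^2r$ and $\eta=D\sqrt{2\ell+4}$. Its subspace has dimension at most $100\ell^3r$, and for every sequence of $T$ gradients,*

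$$\mathrm{Reg}_T\le10D\sqrt{2\ell+4}\cdot\mathrm{OPT}_r^{\rm sh}.$$

**Discussion.** Neither overhead depends on $n$ or on the number of blocks. Theorem 1 would need rank of order $pr\log n$ against the same competitor. The result is informative for wide blocks. For single columns the domain is a product of Euclidean balls, where scalar step sizes are already optimal.

**Diffusing Subspaces.** Let $p=1$. For matrices $B_1,\dots,B_T$, define their quadratic variation at scale $2^i$, and a total over scales, by

$$v_i=\sum_{\substack{a\equiv1\ (\mathrm{mod}\ 2^{i+1})\\ 1\le a\le T-2^i}}\|B_{a+2^i}-B_a\|_F^2,\qquad \mathcal V(B)=\|B_1\|_F+\sum_{i=0}^{\ell-1}\sqrt{v_i}.$$

**Theorem 3 (Quadratic variation).**

*(i) Run Rule A with $k\ge2\gamma r(\ell+1)$ and $\eta=2D$. For every decomposition $G_t=B_tZ_t+N_t$ with $\operatorname{rank}B_t\le r$,*

$$\mathrm{Reg}_T\le40D\bigg[\mathcal V(B)\Big(\sum_t\|Z_t\|_F^2\Big)^{1/2}+\Big(d\sum_t\|N_t\|_F^2\Big)^{1/2}\bigg].$$

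*(ii) Let $n=m_1=T$ and $G_t=T^{-1/2}(e_1+\dots+e_t)e_1^\top$, for which (i) gives regret $O(D\sqrt T\log T)$. If $\mathrm{OPT}_k<C\sqrt T$ for some $C\ge1$ and $k\ge1$, then*

$$T<8\,\lceil2\cdot10^5kC^3\rceil^{8k+2}.$$

**Discussion.** Suppose the gradients have Frobenius norm at most one and lie in the range of a random rank-$r$ projector $B_t$, with $\mathbb E\|B_{t+h}-B_t\|_F^2\le\alpha^2h$. Part (i) gives expected regret $O(D(\sqrt{rT}+\alpha T\log T))$.

In comparison, consider the schedule that follows a line turning by an angle $\alpha$ per round. On unit gradients it costs $\Theta(\sqrt{(1+\alpha T)T})$. At $\alpha=T^{-1/2}$ the two rates are $\sqrt T\log T$ and $T^{3/4}$.

Part (ii) shows that extra rank is necessary, even with knowledge of the future. For fixed $k$ it gives $\mathrm{OPT}_k=\Omega(T^{1/2+1/(24k+6)})$. A cost of $\sqrt T\operatorname{polylog}T$ requires rank $\Omega(\log T/\log\log T)$, although each gradient has rank one.

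**The Need to Forget.** Call a deterministic rule for choosing $H_t\succ0$ *monotone of rank $k$* if $H_t\succeq H_{t-1}$ and each $H_t$ is a multiple of $I$ plus a positive semidefinite matrix of rank at most $k$. Call it *isotropic* if conjugating all gradients by an orthogonal matrix conjugates $H_t$ in the same way.

**Theorem 4 (Monotone rules).** *Let $p=1$, $m_1=n\ge4k$, and let $T\ge n$ be a multiple of $8k$. For every isotropic monotone rule of rank $k$, there are gradients with $\|G_t\|_F\le1$ on which (1) has regret at least $D\sqrt{nT}/8$, while $\mathrm{OPT}_1\le4\sqrt{kT}$.*

**Discussion.** The theorem covers Sketchy's preconditioner, applied to $G_tG_t^\top$ with any step size. On these gradients PageGrad has regret at most $80D\sqrt{kT}$ with only $O(\log n)$ directions. Monotonicity is also the property that AMSGrad (Reddi et al., 2018) and the analysis of LDAdam enforce to prove convergence.

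**Non-convex Objectives.** The conversion of Cutkosky et al. (2023) applies to both main theorems. Run $N$ epochs of $T$ rounds, restarting PageGrad in each. Update the weights by $\theta_t=\theta_{t-1}+X_t$. Let $G_t$ be a stochastic gradient at $w_t=\theta_{t-1}+s_tX_t$, with $s_t$ uniform on $[0,1]$, and set $\xi_t=G_t-\nabla f(w_t)$.

**Corollary 1.** *Let $f\ge f^*$ be continuously differentiable, with unbiased and bounded stochastic gradients. Write the guarantee of Theorem 1 or 2 as $\mathrm{Reg}_T\le\rho D\,\mathrm{OPT}(G)$. For a uniformly random epoch,*

$$\mathbb E\Big\|\frac1T\sum_t\nabla f(w_t)\Big\|_*\le\frac{f(\theta_0)-f^*}{DNT}+\frac\rho T\,\mathbb E\big[\mathrm{OPT}(G)+\mathrm{OPT}(\xi)\big].$$

*In each block, the points $w_t$ of an epoch lie within operator distance $DT$ of its starting point.*

## 5 Memory Footprint and Runtime

Between rounds, Rule A stores $O(nk+p)$ numbers besides the iterate. Rule B stores one basis with $k=q\ell$ columns and one $k\times k$ matrix per block. For an $n\times m$ layer cut into blocks of width at least $k$, this is $O(k(n+m))$ numbers, the same form as the $nr+2rm$ of LDAdam. In Corollary 1, the iterate $X_t$ is an additional full-size momentum buffer.

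Within a round, each block needs a thin SVD of an $n\times(k+m_j)$ matrix, and workspace of that size. Rule B needs one more eigendecomposition. Step (1) is the same constrained quadratic problem as in one-sided Shampoo. The savings we prove therefore concern persistent state, not arithmetic.

## 6 Discussion

For preconditioned descent, knowing the future has little value in choosing subspaces, forgetting rates or ranks. A logarithmically larger cache recovers that value up to a constant, and projection-aware transport extends this to shared subspaces up to logarithms. Our benchmark does not include competitors that use momentum or error feedback, and we report no experiments. It remains open whether Theorem 1 holds with rank $O(r)$, and whether the factor $\sqrt{\log T}$ in Theorem 2 is needed.

## A Deferred Proofs

### A.1 Key Lemmas

For $V\succeq0$ and any matrix $K$ with $n$ rows, define

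$$\Phi(V,K)=\operatorname{tr}(V+KK^\top)^{1/2}-\operatorname{tr}V^{1/2}.$$

This is the charge for adding $K$ to the statistic $V$. In particular, $a_t=\Phi(\lambda_{t-1}^2I+S_{t-1},G_t)$.

**Lemma 1.**

*(a) $\Phi$ is nonnegative and nonincreasing in $V$.*

*(b) $|\Phi(FF^\top,K)-\Phi(F'F'^\top,K')|\le2\|F-F'\|_*+\|K-K'\|_*$. In particular, $\Phi(V,K)\le\|K\|_*$.*

*(c) For $V\succ0$, $\ \frac12\|G\|^2_{(V+GG^\top)^{-1/2}}\le\Phi(V,G)\le\frac12\|G\|^2_{V^{-1/2}}$.*

*(d) If $P$ is an orthogonal projector with $PK=K$, then $\Phi(PVP,K)\le\Phi(V,K)$. Equality holds if $V$ commutes with $P$.*

*Proof.* The identity $\sqrt x=\frac1\pi\int_0^\infty\ln(1+x/s^2)\,ds$ gives

$$\Phi(V,K)=\frac1\pi\int_0^\infty\ln\det\big(I+K^\top(V+s^2I)^{-1}K\big)\,ds .$$

This proves (a). It also proves (d): by the Schur complement formula, the inverse of a principal block of $V+s^2I$ is at most the corresponding block of the inverse, with equality in the block-diagonal case.

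Part (b) follows from $\Phi(FF^\top,K)=\|[F,K]\|_*-\|F\|_*$. Part (c) is the concavity of $\operatorname{tr}(\cdot)^{1/2}$, applied at each endpoint. ∎

The next two lemmas bound the effect of the two compression rules.

**Lemma 2 (Shrinking).** *Let $\lambda>0$, $0\preceq M\preceq n\lambda I$ and $H(u)=\lambda I+(M-uI)_+$. For $\delta\ge0$,*

$$\Phi(H(\delta)^2,K)-\Phi(H(0)^2,K)\le\gamma\,\delta\operatorname{rank}K .$$

*Proof.* The function $u\mapsto\Phi(H(u)^2,K)$ is continuous and piecewise smooth. Fix a $u$ that is not an eigenvalue of $M$, and write $H=H(u)$. Let $\Pi$ be the spectral projector of $M$ on $(u,\infty)$, and set

$$N=H^{-1}-(H^2+KK^\top)^{-1/2}\succeq0 .$$

Since $\frac{d}{du}H^2=-2H\Pi$, the derivative of the function is $\operatorname{tr}(NH\Pi)\le\operatorname{tr}(NH)$.

Put $R_s=(H^2+s^2I)^{-1}$ and $Q_s=I-(I+R_s^{1/2}KK^\top R_s^{1/2})^{-1}$. Then $Q_s\succeq0$ and $\operatorname{tr}Q_s\le\operatorname{rank}K$. The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+s^2)^{-1}ds$ gives $N=\frac2\pi\int_0^\infty R_s^{1/2}Q_sR_s^{1/2}\,ds$. Hence

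$$\operatorname{tr}(NH)\le\frac{2\operatorname{rank}K}\pi\int_0^\infty\max_{\lambda\le h\le(1+n)\lambda}\frac h{h^2+s^2}\,ds .$$

The ranges $s\le\lambda$ and $s\ge(1+n)\lambda$ each contribute $\pi/4$ to the integral. The middle range contributes $\frac12\ln(1+n)$. So the derivative is at most $\gamma\operatorname{rank}K$. ∎

**Lemma 3 (Transport).** *Let $H\succeq\lambda I\succeq0$. Let $P,Q$ be orthogonal projectors with $PQ=0$ and $(P+Q)K=K$. Then*

$$\Phi\big(PH^2P+\lambda^2(I-P),K\big)-\Phi(H^2,K)\le5\|Q(H-\lambda I)\|_* .$$

*Proof.* Consider the $n\times2n$ matrices

$$F_1=[(P+Q)H,\ 0],\qquad F_2=[PH(I-Q)+\lambda Q,\ PHQ].$$

They satisfy $F_1F_1^\top=(P+Q)H^2(P+Q)$ and $F_2F_2^\top=PH^2P+\lambda^2Q$. Lemma 1(d), applied with $P+Q$, gives

$$\Phi(F_1F_1^\top,K)\le\Phi(H^2,K),\qquad\Phi(F_2F_2^\top,K)=\Phi\big(PH^2P+\lambda^2(I-P),K\big).$$

Moreover, $F_1-F_2=[Q(H-\lambda I),0]+[PHQ,-PHQ]$ and $PHQ=P(H-\lambda I)Q$. Thus $\|F_1-F_2\|_*\le(1+\sqrt2)\|Q(H-\lambda I)\|_*$. Lemma 1(b) finishes the proof. ∎

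Let $A=\sum_{t,j}a_{t,j}$ be the total charge, and let $\bar H_t=(\lambda_t^2I+S_t)^{1/2}$ be the preconditioner after compression.

**Lemma 4 (Regret from charge).** *If $\bar H_{t,j}-H_{t,j}\preceq E_{t,j}$ with $E_{t,j}\succeq0$, then*

$$\mathrm{Reg}_T\le\frac{2D^2}\eta\Big(2A+\sum_{t,j}\operatorname{tr}E_{t,j}\Big)+\eta A .$$

*Proof.* Fix a block. Rounds before its first nonzero gradient contribute nothing, and from then on $\lambda_t>0$. Step (1) is the $H_t$-projection of $X_t-\eta H_t^{-1}G_t$ onto the ball. Hence

$$\langle G_t,X_t-X^*\rangle\le\frac{\|X_t-X^*\|^2_{H_t}-\|X_{t+1}-X^*\|^2_{H_t}}{2\eta}+\frac\eta2\|G_t\|^2_{H_t^{-1}},\tag{3}$$

with equality when the projection is inactive. Summing, with $H_0=0$, bounds the regret of the block by

$$\frac1{2\eta}\sum_t\|X_t-X^*\|^2_{H_t-H_{t-1}}+\frac\eta2\sum_t\|G_t\|^2_{H_t^{-1}} .\tag{4}$$

By Lemma 1(c) and (a), $\|G_t\|^2_{H_t^{-1}}\le2\Phi(\lambda_t^2I+S_{t-1},G_t)\le2a_t$.

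The difference $H_t-H_{t-1}$ is a sum of three terms:

- the previous compression, which is at most $E_{t-1}$;
- accumulation, which is positive semidefinite with trace $a_t$;
- the scalar update, which is at most $(a_t/d)I$.

For $Y=X_t-X^*$ we have $\|Y\|_E^2\le4D^2\operatorname{tr}E$ whenever $E\succeq0$, and $\|Y\|_F^2\le4D^2d$. Substituting in (4) and summing over blocks proves the claim. ∎

**Lemma 5 (Charge from cost).** *For any schedule $\Gamma$, we have $A\le\frac52\mathrm{Cost}(\Gamma)+\mathrm{Loss}$, where*

$$\mathrm{Loss}=\sum_{t,j}\big[\Phi(\bar H_{t,j}^2,K_{t,j})-\Phi(H_{t,j}^2,K_{t,j})\big].$$

*Proof.* Fix a block, and let $c$ be its term in (2). The potential $\Phi(\bar H_t^2,K_t)$ starts at zero and is nonnegative. With $V=\bar H_{t-1}^2$, its change in round $t$ has four parts.

1. Replacing $K_{t-1}$ by $K_t$ adds at most $\|K_t-K_{t-1}\|_*$.
2. Replacing $V$ by $V+G_tG_t^\top$ adds exactly $b_t-a_t$, where $b_t=\Phi(V+K_t^2,G_t)$.
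3. Increasing $\lambda$ does not increase the potential.
4. Compression adds the corresponding term of $\mathrm{Loss}$.

Since $K_0=0$ and $K_T\succeq0$, the sum $\sum_t\|K_t-K_{t-1}\|_*$ is at most twice the movement cost. So $\sum_ta_t$ is at most twice the movement cost, plus $\sum_tb_t$, plus the loss of the block.

It remains to bound $\sum_tb_t$. We split the rounds into three groups.

*Rounds with $\lambda_t<\mu$.* Here $b_t\le a_t$ by Lemma 1(a). Since $d\lambda_t=\sum_{u\le t}a_u$, these rounds contribute at most $d\mu$.

*The round, if any, with $\lambda_{t-1}<\mu\le\lambda_t$.* Let $O$ be a partial isometry with $\langle G_t,O\rangle=\|G_t\|_*$. As $\operatorname{tr}K_t$ is at most the movement cost,

$$b_t\le\|G_t\|_*\le\tfrac12\big(\|G_t\|^2_{\Gamma_t^{-1}}+\|O\|^2_{\Gamma_t}\big)\le\tfrac12\big(\|G_t\|^2_{\Gamma_t^{-1}}+d\mu+\operatorname{tr}K_t\big)\le\tfrac c2 .$$

*Rounds with $\lambda_{t-1}\ge\mu$.* Here $V+K_t^2\succeq\mu^2I+K_t^2\succeq\frac12\Gamma_t^2$. Lemma 1(a) and (c) give $b_t\le\|G_t\|^2_{\Gamma_t^{-1}}$.

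Altogether, $\sum_ta_t$ is at most $2c+c/2$ plus the loss of the block. ∎

### A.2 Analysis for Private Subspaces

*Proof of Theorem 1.* In each block, track the mass $\operatorname{tr}[(\lambda^2I+S)^{1/2}-\lambda I]$. Accumulation increases it by $a_t$. The scalar update does not increase it, because $\sqrt{\lambda^2+s}-\lambda$ is nonincreasing in $\lambda$. Rule A does not increase it in any block, and removes at least $(k+1)\delta_t$ in total. Therefore

$$\operatorname{tr}M_{t,j}\le\sum_{u\le t}a_{u,j}=d_j\lambda_{t,j}\le n\lambda_{t,j},\qquad\sum_t\delta_t\le\frac A{k+1}.$$

The first bound lets us apply Lemma 2. Blocks with $\lambda_{t,j}=0$ have $M_{t,j}=0$ and are unchanged. For any schedule of total rank at most $r$,

$$\mathrm{Loss}\le\gamma r\sum_t\delta_t\le A/2 .$$

Lemma 5 now gives $A\le5\,\mathrm{OPT}_r^{\rm priv}$. Since $\bar H_t\preceq H_t$, Lemma 4 applies with $E_t=0$ and gives $\mathrm{Reg}_T\le4DA$. ∎

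### A.3 Analysis for a Shared Subspace

*Proof of Theorem 2.* The rank of $P_t$ is at most $q\ell$. Define

$$A_{t,j}=\sum_{t^-<u\le t}a_{u,j},\qquad A_t=\sum_jA_{t,j}.$$

The intervals $(t^-,t]$ of any given length are disjoint, and there are at most $\ell$ lengths. Thus $\sum_tA_t\le\ell A$.

*The increment since $t^-$.* Fix $t$ and a block $j$, and set $H^0=(\lambda_t^2I+S_{t^-})^{1/2}$. For $u\in(t^-,t]$, iterating the map $u\mapsto u^-$ reaches $t^-$. Hence $P_u\succeq P_{t^-}$, and $P_uS_{t^-}P_u=S_{t^-}$. By induction on $u$, both $\tilde S_u$ and $S_u$ dominate $S_{t^-}$. Operator monotonicity of the square root gives

$$\Delta:=H_t-H^0\succeq0,\qquad E_t:=\bar H_t-H^0\succeq0 .$$

Let $\psi(S)=\operatorname{tr}(\lambda_t^2I+S)^{1/2}$. Since $\lambda_t\ge\lambda_{u-1}$, Lemma 1(a) gives $\psi(\tilde S_u)-\psi(S_{u-1})\le a_u$. Eigenvalue interlacing gives $\psi(S_u)\le\psi(\tilde S_u)$. Summing over $u\in(t^-,t]$,

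$$\operatorname{tr}E_t\le\operatorname{tr}\Delta\le A_{t,j}.\tag{5}$$

*The loss in round $t$.* Fix a schedule with $\operatorname{rank}\sum_jK_{t,j}\le r$. There is one orthogonal projector $Q$ of rank at most $r$ such that $P_tQ=0$ and $(P_t+Q)K_{t,j}=K_{t,j}$ for all $j$.

In each block, $M_{t,j}-\Delta_j=H_j^0-\lambda_{t,j}I$ is supported in the range of $P_{t^-}$. Hence $QM_{t,j}=Q\Delta_j$. For the same reason, the matrix diagonalized by Rule B is a compression of $\sum_j\Delta_j$, so its trace is at most $A_t$ by (5). The range of $Q$ is orthogonal to the range of $P_{t^-}$ and to the $q$ leading eigenvectors. Therefore

$$\sum_j\operatorname{tr}(Q\Delta_j)\le\frac rqA_t .$$

Using $\|Q\Delta_j\|_*\le\|Q\Delta_j^{1/2}\|_F\|\Delta_j^{1/2}\|_F$ and Cauchy–Schwarz,

$$\sum_j\|QM_{t,j}\|_*\le\Big(\sum_j\operatorname{tr}(Q\Delta_j)\Big)^{1/2}\Big(\sum_j\operatorname{tr}\Delta_j\Big)^{1/2}\le\sqrt{r/q}\;A_t .$$

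*Conclusion.* We have $\bar H_t^2=P_tH_t^2P_t+\lambda_t^2(I-P_t)$, so Lemma 3 gives

$$\mathrm{Loss}\le5\sqrt{r/q}\;\ell A=A/2 .$$

By Lemma 5, $A\le5\,\mathrm{OPT}_r^{\rm sh}$. Also $\bar H_t-H_t\preceq E_t$, and $\sum_{t,j}\operatorname{tr}E_{t,j}\le\ell A$ by (5). Lemma 4 yields $\mathrm{Reg}_T\le2D\sqrt{2\ell+4}\,A$. ∎

### A.4 Analysis for Diffusing Subspaces

*Proof of Theorem 3(i).* We construct a schedule by dyadic chaining. Let $\pi_i(t)=1+2^i\lfloor(t-1)/2^i\rfloor$, so that $\pi_0(t)=t$ and $\pi_\ell(t)=1$. Set

$$J_{i,t}=B_{\pi_i(t)}-B_{\pi_{i+1}(t)}\quad(i<\ell),\qquad J_{\ell,t}=B_1,\qquad v_\ell=\|B_1\|_F^2 .$$

Then $B_t=\sum_{i=0}^\ell J_{i,t}$. For weights $h_i>0$, take $K_t=\sum_ih_iJ_{i,t}J_{i,t}^\top$. Its range lies in the span of the ranges of the $B_{\pi_i(t)}$, so its rank is at most $r(\ell+1)$.

Each $J_{i,t}$ is constant on dyadic intervals of length $2^i$, and its squared Frobenius norms over these intervals sum to $v_i$. The movement in a round is at most the trace of the newly added terms. So the movement cost is at most $\sum_ih_iv_i$.

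Write $\Gamma_t=FF^\top$ with $F=[\sqrt\mu I,\sqrt{h_0}J_{0,t},\dots,\sqrt{h_\ell}J_{\ell,t}]$. Then $G_t=FY$, where $Y$ stacks $N_t/\sqrt\mu$ and the matrices $Z_t/\sqrt{h_i}$. Since $F^\top\Gamma_t^{-1}F$ is a projector,

$$\|G_t\|^2_{\Gamma_t^{-1}}\le\|Y\|_F^2=\frac{\|N_t\|_F^2}\mu+\sum_i\frac{\|Z_t\|_F^2}{h_i}.$$

Optimizing $\mu$ and each $h_i$ bounds $\mathrm{OPT}_{r(\ell+1)}$ by twice the bracket in the statement. Theorem 1 completes the proof. ∎

*Proof of Theorem 3(ii).* Let $x_t=e_1+\dots+e_t$. The choice $B_t=T^{-1/2}x_t$ has $v_i\le1$ for every $i$, which gives the stated upper bound.

For the lower bound, note that (2) scales linearly when gradients and schedule are scaled together. So there is a rank-$k$ schedule of cost at most $CT$ for the gradients $x_te_1^\top$. It satisfies

$$\mu\le C,\qquad\sum_t\|K_t-K_{t-1}\|_*\le2CT,\qquad\sum_tx_t^\top\Gamma_t^{-1}x_t\le CT .$$

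Let $\Lambda=\lceil2\cdot10^5kC^3\rceil$, and fix an integer $h$ with $\Lambda^2\le h\le T/8$. We claim that $\Gamma_t$ has an eigenvalue in $(h/\Lambda,h\Lambda)$ in at least $T/4$ rounds.

Call round $t$ *gapped* if $\Gamma_t$ has no such eigenvalue and $x_t^\top\Gamma_t^{-1}x_t\le8C$. Cut time into consecutive windows of length $h$. Call a complete window *quiet* if $\sum\|K_t-K_{t-1}\|_*\le16Ch$ over it.

Let $s,t$ be gapped rounds of a quiet window. Let $\Pi_t$ be the spectral projector of $\Gamma_t$ on $[h\Lambda,\infty)$, which has rank at most $k$. Then

$$\|(I-\Pi_t)x_t\|^2\le\frac{8Ch}\Lambda,\qquad\|\Gamma_t^{-1}\Pi_tx_t\|^2\le\frac{8C}{h\Lambda},\qquad\|(I-\Pi_s)\Gamma_t\|_{\rm op}\le\frac h\Lambda+16Ch\le17Ch .$$

Writing $x_t=(I-\Pi_t)x_t+\Gamma_t\Gamma_t^{-1}\Pi_tx_t$, we obtain

$$\|(I-\Pi_s)x_t\|\le18C\sqrt{8Ch/\Lambda}.\tag{6}$$

Suppose that at least half of the window is gapped. We can then choose $2k+1$ gapped rounds spaced at least $h/(8k)$ apart. The $2k$ consecutive differences of the corresponding $x_t$ are orthogonal, with squared norms at least $h/(8k)$. Since $\operatorname{rank}\Pi_s\le k$, one of them has at least half of its squared norm outside the range of $\Pi_s$. By (6),

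$$\frac h{16k}\le4\cdot2592\,\frac{C^3h}\Lambda,$$

which contradicts the choice of $\Lambda$.

Complete windows cover at least $7T/8$ rounds, and those that are not quiet cover at most $T/8$. So at least $3T/8$ rounds are not gapped. At most $T/8$ rounds have $x_t^\top\Gamma_t^{-1}x_t>8C$, and the claim follows.

If $T\ge8\Lambda^{8k+2}$, apply the claim with $h=\Lambda^{2i}$ for $i=1,\dots,4k+1$. The corresponding intervals are disjoint and lie above $\mu$. The matrices $\Gamma_t$ would then have more than $kT$ eigenvalues above $\mu$ in total. This contradicts $\operatorname{rank}K_t\le k$. ∎

### A.5 Lower Bound for Monotone Rules

*Proof of Theorem 4.* Rescale $H_t$ so that $\eta=D$. We use diagonal gradients. They are fixed by conjugation with diagonal sign matrices, so isotropy makes $H_t$ diagonal. By uniqueness in (1), the iterates are diagonal too. Entry $i$ moves by $-D(G_t)_{ii}/(H_t)_{ii}$ and is clipped to $[-D,D]$.

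The first $T/2$ rounds form $2k$ phases, each with $T/(8k)$ pairs of rounds. In phase $i$, a pair has gradients $se_ie_i^\top$ and $-se_ie_i^\top$. Here $s$ is the sign of the current entry $X_{ii}$, with $s=1$ at zero. Against any comparator, the pair adds at least $D\min(1,1/H_{ii})$ to the regret, where $H$ is the preconditioner of its first round.

The last $T/2$ gradients equal $(nT)^{-1/2}\Pi$, where $\Pi$ projects on the last $n-2k$ coordinates. Against $X^*=-D\Pi$, each of these rounds adds nonnegative regret.

Let $\lambda$ be the scalar part of $H_{T/2}$.

- If $\lambda\le\sqrt{T/n}$, the rank bound and monotonicity give at least $k$ phases in which $H_{ii}\le\lambda$ throughout. They add at least $\frac T8D\sqrt{n/T}$.
- If $\lambda>\sqrt{T/n}$, each of the last $n-2k\ge n/2$ entries starts the second half at zero and moves by at most $D/2$. The second half adds at least $\frac T2\cdot\frac n2\cdot\frac D{2\sqrt{nT}}$.

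Both quantities equal $D\sqrt{nT}/8$.

Finally, take $K_t=he_ie_i^\top$ in phase $i$, and $K_t=0$ in the second half. The cost is at most $2kh+\frac T{2h}+n\mu+\frac1{2\mu}$. Its minimum over $h$ and $\mu$ is $2\sqrt{kT}+\sqrt{2n}\le4\sqrt{kT}$. ∎

### A.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The upper bound follows from (4) with $H_t=\Gamma_t$. For the lower bound we treat blocks separately, padding with zero gradients.

Two moves are available within round $t$. For large $N$, neither activates the projection, so (3) is an equality.

- The iterate can be steered from $Y$ to any $Y'$ in the ball by $N$ gradients equal to $\Gamma_t(Y-Y')/(ND)$. Their total second moment is $O(1/N)$.
- From the origin, $2N$ alternating gradients $\pm G_t/\sqrt{2N}$ return the iterate to the origin. Their total second moment is $G_tG_t^\top$.

First take $X^*=0$. In each round, steer to the origin and alternate. For $t<T$, then steer to a point $Y$ such that $YY^\top/D^2$ projects on the positive eigenspace of $K_{t+1}-K_t$. This is possible because that space has dimension at most $\operatorname{rank}K_{t+1}\le d$. Summing (3) gives regret at least

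$$\frac D2\Big[\sum_{t\ge2}\operatorname{tr}(K_t-K_{t-1})_++\sum_t\|G_t\|^2_{\Gamma_t^{-1}}\Big].$$

Alternatively, choose $X^*$ so that $X^*X^{*\top}/D^2$ is a rank-$d$ projector whose range contains that of $K_1$. Steer to $X^*$ in the first round and stay there. The regret is at least $\frac D2(d\mu+\operatorname{tr}K_1)$.

The two bounds add up to $D/2$ times the cost of the block, so the larger one suffices. ∎

*Proof of Corollary 1.* In each epoch, the regret guarantee reads

$$\sum_t\langle G_t,X_t\rangle+D\Big\|\sum_tG_t\Big\|_*\le\rho D\,\mathrm{OPT}(G).$$

Averaging over $s_t$ gives $\mathbb E\langle G_t,X_t\rangle=\mathbb E[f(\theta_t)-f(\theta_{t-1})]$. These terms telescope over all epochs to at least $f^*-f(\theta_0)$. For a random epoch, therefore,

$$\mathbb E\Big\|\sum_tG_t\Big\|_*\le\frac{f(\theta_0)-f^*}{DN}+\rho\,\mathbb E\,\mathrm{OPT}(G).$$

For the analysis only, run a second copy of PageGrad on the gradients $\xi_t$. Its iterate in round $t$ depends only on earlier rounds, so its inner product with $\xi_t$ has mean zero. Its regret guarantee gives $\mathbb E\|\sum_t\xi_t\|_*\le\rho\,\mathbb E\,\mathrm{OPT}(\xi)$. The triangle inequality proves the stated bound. The distance claim follows from $X_t\in\mathcal X$. ∎
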